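# A Short Proof That L and Q Are Consistent on Binned Tuning Curve Models

Claude

*Autonomous unpublished manuscript*

**A valuation used to fit spike train models should recover the true model when given enough data. Itskov, Curto, and Harris (2008) showed that their quadratic valuation (Q) shares this property with log likelihood (L) when time is binned and stimulus and history take finitely many values. We give a short proof based on one inequality, which bounds the loss in either valuation from below by a sum of squares. The inequality identifies the common maximum of L and Q. When every state recurs with positive frequency, as in the ergodic limit, it also gives almost sure consistency of the fitted tuning curve over any subclass containing the truth, a case that was only sketched in the original. We also prove, without complex analysis, that no function of the spike train can be added to Q to make it a log likelihood.**

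## 1 Introduction

In spike train prediction, a model is chosen by maximizing a valuation that compares a predicted intensity with the observed spikes. Itskov, Curto, and Harris (2008) proposed Q as a replacement for L. Their main theoretical result is that both are consistent for *generalized tuning curve* (GTC) models. They locate the unconstrained maximum with first and second variational derivatives, and they sketch a geometric argument for models restricted to a submanifold. A further computation shows that L and Q have the same global maxima. Finally, they use holomorphic continuation to show that Q is not a log likelihood.

The quantity $-\mathrm Q$ has since been studied as the least-squares contrast for Hawkes and other counting processes (Reynaud-Bouret & Schbath, 2010). Hansen, Reynaud-Bouret, and Rivoirard (2015) treat linear models using Gram matrix bounds and martingale concentration. Davis and Kresin (2026) treat both valuations for smooth Hawkes models with compact parameter sets and intensities bounded away from zero, by comparison with population criteria. These works address harder, continuous-time problems and obtain rates. The binned theorem needs none of this machinery.

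Our proof compares each candidate directly with the table of empirical firing rates. The true model scores almost as well as this table, and anything that scores almost as well must be close to it. The closest earlier argument is Rao's (1965) proof of consistency for multinomial maximum likelihood, from which we borrow this comparison. The other ingredients are also classical: completing the square, the bound of squared Hellinger distance by Kullback-Leibler divergence (see van de Geer, 2000), and optional skipping (Doob, 1936). We prove what we need of each. Our contribution is to arrange them so that one inequality replaces both derivative computations and the geometric argument, for L and Q together. The only outside result used in the consistency proof is the strong law of large numbers for independent, identically distributed variables.

## 2 Binned Tuning Curve Models

For a spike train $s$ on $[0,T]$ with spike times $s^1,\dots,s^{N_s}$, the valuations are

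$$
\mathrm L(\lambda,s)=\frac1T\Big(\sum_k\log\lambda(s^k)-\int_0^T\lambda\,dt\Big),\qquad
\mathrm Q(\lambda,s)=\frac1T\Big(2\sum_k\lambda(s^k)-\int_0^T\lambda^2\,dt\Big).
$$

Divide $[0,T]$ into $n$ bins of fixed width $\Delta t$. Let $Y_i$ be the number of spikes in bin $i$. Let $Z_i$ be the *state* in that bin, that is, the discretized stimulus together with the discretized recent spiking history. States lie in a finite set $\mathcal Z$. A GTC is a function $F:\mathcal Z\to[0,\infty)$, and it predicts the intensity $F(Z_i)$ in bin $i$.

We say that the data are generated by the GTC $F_0$ if

$$
\operatorname{Prob}(Y_i=j\mid Z_1,\dots,Z_i,\,Y_1,\dots,Y_{i-1})=\nu_{Z_i}(j), \tag{2.1}
$$

where each $\nu_z$ is a distribution on $\{0,1,2,\dots\}$ with mean $F_0(z)\Delta t$. Bernoulli distributions give the setting of Itskov et al. (2008). Poisson counts are also allowed.

Suppose state $z$ occupies $N_n(z)$ of the first $n$ bins and these contain $S_n(z)$ spikes. Its frequency and empirical firing rate are

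$$
w_n(z)=\frac{N_n(z)}{n},\qquad \hat F_n(z)=\frac{S_n(z)}{N_n(z)\Delta t}.
$$

Once every state has been visited, grouping the bins by state gives

$$
\mathrm L_n(F)=\sum_z w_n\big(\hat F_n\log F-F\big),\qquad
\mathrm Q_n(F)=\sum_z w_n\big(2\hat F_nF-F^2\big). \tag{2.2}
$$

Here all functions are evaluated at $z$, with the conventions $\log 0=-\infty$ and $0\log0=0$.

The large data limit of Itskov et al. (2008) is an ergodic recording that eventually covers all relevant states. We use only the following consequence of that assumption:

$$
\liminf_{n\to\infty}w_n(z)>0\quad\text{almost surely, for every } z\in\mathcal Z. \tag{2.3}
$$

Indeed, in a stationary ergodic recording, $w_n(z)$ tends to the probability of $z$, and states of probability zero never occur and are left out of $\mathcal Z$. We do not assume stationarity.

## 3 Comparison of L and Q

**3.1 Consistency.** The following theorem collects the consistency claims of Itskov et al. (2008, section 3.3.1).

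**Theorem 1.** *Let $\mathcal Z$ be finite, and let $\mathcal V$ be either* L *or* Q.

*(a) For any data in which every state has been visited, $\hat F_n$ is the unique maximizer of $\mathcal V_n$ over all GTCs.*

*(b) If the data are generated by $F_0$ and every state is almost surely visited infinitely often, then $\hat F_n\to F_0$ almost surely.*

*(c) If in addition condition 2.3 holds, then almost surely every sequence of GTCs $G_n$ satisfying*

$$
\mathcal V_n(G_n)\ge \mathcal V_n(F_0)-o(1)
$$

*converges to $F_0$.*

A maximizer over any subclass containing $F_0$ scores at least as well as $F_0$, so part (c) applies to it. If the maximum is not attained, part (c) applies to approximate maximizers. For a parameterized subclass with $F_0=F_{\theta_0}$, we obtain $F_{\hat\theta_n}\to F_{\theta_0}$. Hence $\hat\theta_n\to\theta_0$ whenever $\theta\mapsto F_\theta$ has an inverse that is continuous at $F_{\theta_0}$. This includes the original case, in which $\theta$ is a coordinate on a submanifold.

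**Proof of Theorem 1.** Set $p=1$ for Q and $p=\tfrac12$ for L. We claim that for every GTC $F$,

$$
\boxed{\;\mathcal V_n(\hat F_n)-\mathcal V_n(F)\;\ge\;\sum_z w_n(z)\big(F(z)^p-\hat F_n(z)^p\big)^2.\;} \tag{3.1}
$$

By equation 2.2, the left side is $\sum_z w_n(z)\,d\big(\hat F_n(z),F(z)\big)$, where $d(a,b)=(b-a)^2$ for Q. For L, the inequality $\log x\le x-1$ gives

$$
d(a,b)=b-a-2a\log\sqrt{b/a}\;\ge\; b-a-2a\big(\sqrt{b/a}-1\big)=\big(\sqrt b-\sqrt a\big)^2
$$

when $a,b>0$. The remaining values, $d(0,b)=b$ and $d(a,0)=\infty$ for $a>0$, obey the same bound. This proves the claim.

(a) The right side of inequality 3.1 is positive unless $F=\hat F_n$.

(b) Fix $z$. Let $\tau_k$ be the bin of the $k$th visit to $z$, and put $W_k=Y_{\tau_k}$. Let $A$ be an event determined by $W_1,\dots,W_{k-1}$. Then $A\cap\{\tau_k=i\}$ is determined by the conditioning variables in equation 2.1, and it forces $Z_i=z$. Thus

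$$
\operatorname{Prob}(A,\ W_k=j)=\sum_i\operatorname{Prob}(A,\ \tau_k=i)\,\nu_z(j)=\operatorname{Prob}(A)\,\nu_z(j),
$$

so the $W_k$ are independent with distribution $\nu_z$. Since $\hat F_n(z)\Delta t$ is the average of the first $N_n(z)$ of them, the strong law gives $\hat F_n(z)\to F_0(z)$.¹

(c) Almost surely, $d\big(\hat F_n(z),F_0(z)\big)\to0$ for each $z$. If $F_0(z)>0$, this follows from part (b) by continuity. If $F_0(z)=0$, no spikes occur in state $z$, and the term is $d(0,0)=0$. Therefore $\mathcal V_n(\hat F_n)-\mathcal V_n(F_0)\to0$. Now put $F=G_n$ in inequality 3.1 and keep one term of the sum:

$$
w_n(z)\big(G_n(z)^p-\hat F_n(z)^p\big)^2\;\le\;\mathcal V_n(\hat F_n)-\mathcal V_n(F_0)+o(1)\;\longrightarrow\;0 .
$$

By condition 2.3 and part (b), $G_n(z)\to F_0(z)$. □

The proof never refers to the subclass, which therefore need not be smooth, convex, closed, or bounded. True rates may vanish, as they do during a refractory period. Appendix B shows that part (c) would be false if condition 2.3 were simply omitted.

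¹ The original argument treats $S_n(z)$ as binomial. When the state includes spiking history, $N_n(z)$ depends on the spikes, and this need not hold exactly. Listing the counts visit by visit avoids the difficulty.

**3.2 Global Maxima.** Part (a) makes no assumption about how the states arise, so we may give each time bin its own state, $Z_i=i$. The GTCs are then all nonnegative step functions on the bins, and $\hat F_n(i)=Y_i/\Delta t$. Hence, for every bin width, the binned spike train is the unique maximizer of both L and Q among discretized intensities. This is the global maxima result of Itskov et al. (2008, section 3.3.2).

**3.3 Q Is Not a Log Likelihood.** Fix $T$ and a reference measure $ds$ on finite spike trains. If $\mathrm Q(\lambda,s)+H(s)$ were the log likelihood of a family indexed by $\lambda$, then for each $\lambda$ we would have

$$
\int e^{\mathrm Q(\lambda,s)+H(s)}\,ds=1. \tag{3.2}
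$$

**Proposition 1.** *No measurable $H$ satisfies equation 3.2 for all constant intensities $\lambda=f>0$.*

**Proof.** With $X=2N_s/T$ and $d\rho=e^{H(s)}ds$, equation 3.2 reads

$$
\int e^{fX}d\rho=e^{f^2}.
$$

Dominated convergence as $f\downarrow0$ shows that $\rho$ has mass 1. Since $e^{fX}\ge1+fX$, we get $\int X\,d\rho\le(e^{f^2}-1)/f$, which tends to 0 with $f$. Thus $X=0$ almost everywhere with respect to $\rho$, and so $e^{f^2}=1$ for all $f>0$, a contradiction. □

The original argument also excludes families that contain only a short interval of constant rates. Appendix A recovers this stronger statement, again without complex analysis.

## 4 Conclusion

For binned models with finitely many states, inequality 3.1 accounts for the agreement between L and Q. On a fixed data set, it shows that both are maximized by the empirical firing rates. As the recording grows, with every state recurring at positive frequency, it forces any model that scores as well as the truth to approach the truth. The failure of Q to be a log likelihood has an equally elementary cause: spike counts cannot be negative.

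## Appendix A: Q Is Not a Log Likelihood Even Locally

**Proposition 2.** *Let $\lambda_0$ and $g$ be bounded measurable functions on $[0,T]$, with $g\ge0$ and $\int g^2\,dt>0$. No measurable $H$ satisfies equation 3.2 for all $\lambda=\lambda_0+ug$ with $u$ in an interval of positive length.*

Taking $\lambda_0=0$ and $g=1$ covers any interval of constant rates. Time-varying intensities are covered directly, with no approximation by step functions.

**Proof.** After shifting $\lambda_0$ along $g$, we may assume that 0 is interior to the interval. Let $\mathbb E$ denote expectation under the density $e^{\mathrm Q(\lambda_0,s)+H(s)}$, and put

$$
X=\frac2T\sum_kg(s^k),\qquad m=\frac2T\int_0^T\lambda_0g\,dt,\qquad v=\frac2T\int_0^Tg^2\,dt .
$$

Then $\mathrm Q(\lambda_0+ug,s)-\mathrm Q(\lambda_0,s)=u(X-m)-vu^2/2$. Equation 3.2 becomes $\mathbb E\,e^{u(X-m)}=e^{vu^2/2}$, which the following lemma rules out. □

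**Lemma 1.** *If $X\ge0$, $m\in\mathbb R$, and $v>0$, the identity $\mathbb E\,e^{u(X-m)}=e^{vu^2/2}$ cannot hold for all $u$ near 0.*

This also follows from the uniqueness theorem for moment generating functions, but that theorem contains the continuation step we wish to avoid. Instead we test the moments against one polynomial that is nonnegative on $[0,\infty)$, a standard device from the Stieltjes moment problem (Akhiezer, 1965).

**Proof.** Suppose the identity holds, and put $U=X-m$. Since $e^{|uU|}\le e^{uU}+e^{-uU}$, we may expand in powers of $u$ under the expectation and compare coefficients. The odd moments of $U$ vanish, and

$$
\mathbb E\,U^{2k+2}=(2k+1)\,v\,\mathbb E\,U^{2k}>0\qquad(k\ge0).
$$

In particular, $X$ is nonnegative and not almost surely constant, so $m=\mathbb EX>0$. Now $X(U-m)^2=U^3-mU^2-m^2U+m^3$, and therefore

$$
0\le\mathbb E\big[X(U-m)^2U^{2k}\big]=m\big(m^2-(2k+1)v\big)\,\mathbb E\,U^{2k}.
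$$

The right side is negative for large $k$. □

## Appendix B: Infinitely Many Visits Do Not Suffice for Subclasses

This example is not needed for the proofs above. It shows why part (c) of theorem 1 requires more than part (b).

Take $\Delta t=1$, independent Bernoulli counts, and two states $y,z$ presented on a fixed schedule with $N_n(z)\to\infty$ but $N_n(z)=o(\log\log n)$. Let $\psi:[0,1]\to[0,\tfrac14]$ be smooth, with $\psi=0$ on $[0,\tfrac12]$ and $\psi(1)=\tfrac14$. Consider the smooth curve of models

$$
F_\theta(y)=\tfrac12+\psi(\theta),\qquad F_\theta(z)=\theta,
$$

with true parameter $\theta_0=\tfrac14$. Write $e_n=\hat F_n(y)-\tfrac12$. Maximizing Q amounts to minimizing the loss

$$
N_n(y)\big(e_n-\psi(\theta)\big)^2+N_n(z)\big(\hat F_n(z)-\theta\big)^2 .
$$

The law of the iterated logarithm for a fair coin states that, almost surely,

$$
\limsup_{n\to\infty}\; e_n\sqrt{\frac{2N_n(y)}{\log\log N_n(y)}}=1 .
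$$

Since $N_n(y)/n\to1$ and $e_n\to0$, there are infinitely many $n$ with $0<e_n<\tfrac14$ and $N_n(y)e_n^2>N_n(z)$. For these $n$, every $\theta\le\tfrac12$ has loss greater than $N_n(z)$, while a solution of $\psi(\theta)=e_n$ has loss at most $N_n(z)$. Thus $\hat\theta_n>\tfrac12$ infinitely often, and almost surely $F_{\hat\theta_n}$ does not converge to $F_{\theta_0}$.
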